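# Polynomial-Time Off-Policy Policy Optimization with Linear Density Ratios and No Value-Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy optimization from independent transitions with a known behavior policy, when only density ratios are modeled. Suppose a comparator policy has a state-action ratio that is bounded by $C$ and linear in $k$ known features, and the policies being searched have state ratios that are linear in $m$ known features. We give a polynomial-time algorithm that comes within $\varepsilon$ of the comparator's normalized return using $\tilde O\big(m(k+m)C/((1-\gamma)^2\varepsilon^2)\big)$ samples. It needs no value-function class, completeness, regularization or invertibility condition. The size of the other policies' ratios affects only the running time, and only logarithmically. Under stronger coverage, and with the comparator's ratio in a known finite convex hull, a single-loop stochastic method also converges globally at rate $O(T^{-1/2})$. Both algorithms build their critics by thresholding the ratio features.

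## 1 Introduction

Marginalized importance sampling (MIS) turns offline policy optimization into a game among a policy, a density ratio and a critic [2, 3, 4]. When the behavior policy is known, a ratio $w$ determines a policy, and the game takes the form

$$
\max_w\min_V\ \mathcal L(w,V):=(1-\gamma)\mathbb E_{s^0\sim\nu_0}[V(s^0)]+\mathbb E_{d^\mu}\big[w(s,a)\big(r+\gamma V(s')-V(s)\big)\big]. \tag{1}
$$

Huang and Jiang [1] asked how quickly such games can be solved and how good the solutions are. For a regularized three-player version, they reach a biased stationary point with $O(\varepsilon^{-3})$ stochastic gradients. Their bias is small only if the critic class is well specified. They also assume coverage of every policy in their class and, in the linear case, an invertible LSTD matrix for every such policy. They leave milder assumptions as an open direction.

We show that the critic class can be removed, and that the remaining problem can be solved globally in polynomial time. In exchange, we need to know the behavior policy, and the ratio model must fit the policies that the algorithm generates. Our target replaces stationarity by return.

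**Definition 1.1 (Biased optimality).** A policy $\hat\pi$ competes with a comparator $\pi^\star$ if
$$J(\pi^\star)-J(\hat\pi)\le O(\varepsilon_{data})+\varepsilon_{func},$$
where $\varepsilon_{data}$ is a sampling error and $\varepsilon_{func}$ measures mis-specification of the ratio classes only.

**Paper Outline** Our first strategy updates an actor and a critic simultaneously, using one transition per step. The critic is a temporal-difference learner with a sign output. Assuming exact ratio realizability, well-conditioned features and an exploratory behavior policy, it reaches suboptimality $\varepsilon$ in $O(\varepsilon^{-2})$ steps, even if the LSTD matrix is singular (Theorem 3.1).

Our second strategy gives the main result (Theorem 4.3). It drops the conditioning assumption, has a sample complexity that depends only on the comparator's coverage, and tolerates mis-specification. The main difficulty is finding the critic, which looks like agnostic learning of a halfspace. We show that every inadequate critic yields a cutting plane for the unknown true ratio. Nonnegativity of ratios then keeps these cuts statistically reliable, however poorly the current policy is covered. Theorem 4.4 extends the method to general classes, given optimization oracles.

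### 1.1 Related works

MIS guarantees under single-policy coverage usually assume a value class as well as a ratio class [5, 6]. Polynomial-time primal-dual methods are known for linear MDPs [7, 8]. Zheng [9] gives a polynomial-time method when all $Q^\pi$ are linear, using complete trajectories and all-policy coverage. From independent transitions, linear $Q^\pi$ is insufficient even with good coverage [10, 11].

The closest statistical result is due to van der Laan and Kallus [12]. They show that ratio realizability alone suffices to *evaluate* a fixed policy with a convex class of log-ratios, because the adjoint Bellman operator contracts $f$-divergences. Our Theorem 2.2 is a one-sided, total-variation form of that principle.

Huang, Chen and Jiang [13] learn policies from density features in low-rank MDPs by enumerating policies, and they leave computational feasibility open. Their method and the gradient method of [14] rely on completeness for ratios. Dual approximate linear programming [15] optimizes over linear occupancies, but needs access to the transition model. To our knowledge, no earlier algorithm optimizes policies in polynomial time from transition data under linear ratio realizability alone.

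We use several classical ideas: Scheffé sets [16], shallow ellipsoid cuts [17], defensive forecasting [18], drift analysis of queues [19], and specialist experts [20]. Extracting a policy from a ratio follows [5].

## 2 Preliminary

### 2.1 Markov Decision Process

Consider a discounted MDP with finite state and action spaces $\mathcal S,\mathcal A$, kernel $P$, rewards in $[0,1]$ and initial distribution $\nu_0$. No bound below depends on $|\mathcal S|$. Put $H=1/(1-\gamma)$. We write $d^\pi(s,a)$ and $d^\pi(s)$ for normalized discounted occupancies, and $J(\pi)=\mathbb E_{d^\pi}[r]\in[0,1]$ for the *normalized* return.

The dataset $D$ contains $n\ge2$ independent tuples $(s_i^0,s_i,a_i,r_i,s_i')$. Here $s_i^0\sim\nu_0$, the pair $(s_i,a_i)$ is drawn from $d^\mu(s,a)=d^\mu(s)\mu(a|s)$, and $(r_i,s'_i)$ is generated by the MDP. The state distribution $d^\mu(s)$ is arbitrary and unknown. The behavior policy $\mu$ is known.

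Write $\Delta_V=r+\gamma V(s')-V(s)$, and $\Delta_{V,i}$ for its value on tuple $i$. Let $\mathcal L^D$ be the empirical version of (1). For $w\ge0$, define

$$u_w(s)=\sum_a\mu(a|s)w(s,a),\qquad \pi_w(a|s)=\frac{\mu(a|s)w(s,a)}{u_w(s)},$$

with $\pi_w(\cdot|s)=\mu(\cdot|s)$ if $u_w(s)=0$. Thus $u_w$ is the state ratio that $w$ claims for $\pi_w$. It may be far from the true ratio $d^{\pi_w}(s)/d^\mu(s)$.

### 2.2 Assumptions and Definitions

**Assumption A (Features).** We know features $\phi(s,a)\in\mathbb R^k$ and $\psi(s)\in\mathbb R^m$ of Euclidean norm at most one, and constants $C,R\ge1$. They define

$$\mathcal W=\{\phi^\top\theta:\|\theta\|\le R,\ 0\le\phi^\top\theta\le C\},\qquad \mathcal U=\{\psi^\top\zeta:\|\zeta\|\le R,\ \psi^\top\zeta\ge0\}.$$

The inequalities are pointwise. Our algorithms never test membership in these classes. The radius $R$ may be exponentially larger than $C$.

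**Definition 2.1 (Mis-specification Error).** Let $B=5mC$. For $v:\mathcal S\to[0,\infty]$, put

$$e(v,\pi)=\sum_{s:\,v(s)\le B}\big|d^\mu(s)v(s)-d^\pi(s)\big|+\sum_{s:\,v(s)>B}\big(Bd^\mu(s)-d^\pi(s)\big)_+ ,$$

and define
$$\varepsilon_{\mathcal U}(\pi)=\inf_{v\in\mathcal U}e(v,\pi),\qquad \varepsilon_{\mathcal W}(\pi)=\min_{w\in\mathcal W}\|d^\mu w-d^\pi\|_1 .$$

Both errors are at most one, since both classes contain zero. For $v\in\mathcal U$ we have $e(v,\pi)\le\|d^\mu v-d^\pi\|_1$. Where $v>B$, no error is charged as long as the true ratio is also at least $B$. The true ratio may even be infinite there.

The sampling error is

$$\varepsilon_{data}=c_0H\Big(\sqrt{B\Lambda/n}+B\Lambda/n\Big),\qquad \Lambda=(k+m)\log(2n|\mathcal A|)+\log(1/\delta), \tag{2}$$

where $c_0\ge1$ is the absolute constant of Proposition B.1.

### 2.3 Main goal of the analyses

The true ratio $w^\star=d^{\pi^\star}/d^\mu$ satisfies $\mathcal L(w^\star,V)=J(\pi^\star)$ for every $V$. It therefore suffices to find a pair $(w,V)$ for which, approximately,

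$$\mathcal L(w^\star,V)\le\mathcal L(w,V)\le J(\pi_w).$$

The second inequality is usually obtained by assuming that the critic class contains $V^{\pi_w}$. A two-valued critic built from a ratio also gives it.

**Theorem 2.2. [Threshold Critic]** Let $w>0$, $v:\mathcal S\to[0,\infty]$ and $x:\mathcal S\to[0,B]$. Suppose $x\ge v$ on a set $Y\subseteq\mathcal S$ and $x\le v$ outside $Y$. Then

$$\mathcal L\big(xw/u_w,\ H\mathbf 1_Y\big)\le J(\pi_w)+H\,e(v,\pi_w).$$

In particular, if $w\le B$, then $\mathcal L(w,H\mathbf 1\{u_w>v\})\le J(\pi_w)+H\,e(v,\pi_w)$.

The proof is in Appendix B. What remains is computational: we do not know $v$, and this lower bound is neither convex in $v$ nor concave in $w$.

## 3 Strategy 1: A Single Loop with a Sign Critic

This strategy uses the state features $\psi$ and the following conditions.

**Assumption B (For Algorithm 1 only).**

(a) We know $f_1,\dots,f_k:\mathcal S\times\mathcal A\to[0,C]$, with $k\ge2$, whose convex hull contains a function $w^\star$ with $d^{\pi^\star}=d^\mu w^\star$.

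(b) For each $w$ in this hull, $d^{\pi_w}(s)=d^\mu(s)\psi(s)^\top\zeta_w$ for some $\zeta_w\in\mathbb R^m$.

(c) $\mathbb E_{d^\mu}[\psi\psi^\top]\succeq\sigma I$ for some $\sigma>0$, and $\mu(a|s)\ge1/K$ everywhere.

Parts (b) and (c) imply that all the policies $\pi_w$ are covered. They do not imply that the LSTD matrix is invertible (Proposition F.2).

> **Algorithm 1: Sign actor-critic**
>
> Initialize $z_1=0\in\mathbb R^m$ and $p_1$ uniform on $\{1,\dots,k\}$. For $t=1,\dots,T$:
>
> 1. Set $w_t=\sum_jp_{t,j}f_j$, $\ \pi_t=\pi_{w_t}$ and $V_t(s)=2H\operatorname{sgn}(\psi(s)^\top z_t)$.
> 2. Take a fresh transition $(s,a,r,s')$. Set $\rho_t=\pi_t(a|s)/\mu(a|s)$ and $\Delta_t=r+\gamma V_t(s')-V_t(s)$.
> 3. Set $z_{t+1}=z_t+\rho_t\Delta_t\psi(s)$.
> 4. Set $p_{t+1,j}\propto p_{t,j}e^{\eta y_{t,j}}$, where $y_{t,j}=\big(f_j(s,a)-\rho_tu_{f_j}(s)\big)\Delta_t$.
>
> **Output:** $\hat\pi=\pi_t$ for a uniformly random $t$.

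**Theorem 3.1.** Under Assumptions A and B, let $\Gamma=8H^2C^2K^2+128H^4CK^2/\sigma^2$ and $\eta=\sqrt{\log k/(\Gamma T)}$. Then

$$J(\pi^\star)-\mathbb E[J(\hat\pi)]\le2\sqrt{\frac{\Gamma\log k}{T}}+\frac{8H}{\sigma}\sqrt{\frac KT}.$$

Each iteration costs $O(m+k|\mathcal A|)$ operations.

The critic need not converge or approximate any value function. Its sign output gives the accumulated TD error $z_t$ a drift toward zero under every policy. This controls the total evaluation error of a slowly moving actor. The proof is in Appendix C.

## 4 Strategy 2: Cutting Planes with a Critic Oracle

We now discard Assumption B. Put $\tau=1/n$, let $\operatorname{clip}$ denote truncation to $[\tau,C]$, and define the candidates
$$\Omega=\{\operatorname{clip}(\phi^\top\theta):\theta\in\mathbb R^k\}.$$

**Definition 4.1 (Critic Oracle).** A critic oracle with accuracy $\varepsilon'$ maps each $w\in\Omega$ to a function $V:\mathcal S\to[0,H]$ with
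$$\mathcal L^D(w,V)\le J(\pi_w)+H\varepsilon_{\mathcal U}(\pi_w)+\varepsilon'.$$

### 4.1 The Two Loops

For an ellipsoid $\mathcal E=\{x:(x-x_0)^\top\Sigma^{-1}(x-x_0)\le1\}\subset\mathbb R^p$, write $\|g\|_\Sigma=\sqrt{g^\top\Sigma g}$. Lemma A.2 gives an explicit smaller ellipsoid $\operatorname{Cut}(\mathcal E,g)$ that contains

$$\{x\in\mathcal E:\ g^\top(x-x_0)\ge-\|g\|_\Sigma/(2p)\}. \tag{3}$$

Set $\operatorname{Cut}(\mathcal E,0)=\mathcal E$ and $N(p,\varrho)=\lfloor24p^2\log((R+1)/\varrho)\rfloor+1$. Both loops start from the ball of radius $R+1$ centered at zero.

> **Algorithm 2: Policy search**
>
> Repeat $N(k,\tau)$ times, with $\theta$ the center of $\mathcal E\subset\mathbb R^k$:
>
> 1. If some $\phi(s_i,a_i)^\top\theta<-\tau$, set $g=\phi(s_i,a_i)$. Otherwise, if some $\phi(s_i,a_i)^\top\theta>C+\tau$, set $g=-\phi(s_i,a_i)$.
> 2. If neither happens, set $w=\operatorname{clip}(\phi^\top\theta)$ and $V=\operatorname{Critic}(w)$. Record $(w,V)$ and set $g=\frac1n\sum_i\phi(s_i,a_i)\Delta_{V,i}$.
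> 3. Replace $\mathcal E$ by $\operatorname{Cut}(\mathcal E,g)$.
>
> **Output:** $\hat\pi=\pi_w$ for the recorded pair with the largest $\mathcal L^D(w,V)$.

> **Algorithm 3: $\operatorname{Critic}(w)$**
>
> Let $X$ be the set of all states $s_i^0,s_i,s_i'$ in $D$. Repeat $N(m,\tau^2/C)$ times, with $(\zeta,\Sigma)$ the center and matrix of $\mathcal E\subset\mathbb R^m$:
>
> 1. Set $c=\psi^\top\zeta$ and $q=\max(u_w,c)$.
> 2. If some $s\in X$ has $\|\psi(s)\|_\Sigma>4m\,q(s)$, set $g=\psi(s)$.
> 3. Otherwise record $V=H\mathbf 1\{u_w>c\}$ and set $g=-\frac1n\sum_i\frac{w(s_i,a_i)}{q(s_i)}\Delta_{V,i}\,\psi(s_i)$.
> 4. Replace $\mathcal E$ by $\operatorname{Cut}(\mathcal E,g)$.
>
> **Output:** the recorded $V$ with the smallest $\mathcal L^D(w,V)$.

Step 2 of Algorithm 3 is why coverage of $\pi_w$ is unnecessary. If the ellipsoid is very wide at a state, the fact that ratios are nonnegative already provides a cut. Otherwise, every ratio still in the ellipsoid is at most $5m\,q$ on the data. The weights in the analysis are then at most $5mC$, whatever the size of the true ratio.

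### 4.2 Algorithm Analysis

**Theorem 4.2.** Under Assumption A, with probability at least $1-\delta$, Algorithm 3 is a critic oracle with accuracy $\varepsilon_{data}+H/n$.

**Theorem 4.3. [Main Result]** Under Assumption A, fix any comparator $\pi^\star$. With probability at least $1-\delta$, Algorithms 2 and 3 return a policy with

$$J(\pi^\star)-J(\hat\pi)\le6\,\varepsilon_{data}+\underbrace{H\big(\varepsilon_{\mathcal W}(\pi^\star)+\varepsilon_{\mathcal U}(\hat\pi)\big)}_{\varepsilon_{func}} .$$

They use $O\big(nk^2(m^4+k^2|\mathcal A|)\log^2(nRC)\big)$ real arithmetic operations, including square roots.

In particular, suppose $\mathcal W$ contains the ratio of $\pi^\star$, and $\mathcal U$ contains the state ratio of $\pi_w$ for every $w\in\Omega$. Then suboptimality $\varepsilon\in(0,1)$ is reached with

$$n=\tilde O\!\left(\frac{m(k+m)\,C}{(1-\gamma)^2\varepsilon^2}\right)$$

samples, a number that does not depend on $R$.

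Both proofs are in Appendix D. Mis-specification is amplified only by $H$, with no factor of dimension, coverage or condition number. The factor $C/\varepsilon^2$ is already necessary for two-armed bandits when $C\ge2$ [21]. We do not claim optimality in $m$, $k$ or $H$.

The method extends to general classes at a larger polynomial cost.

**Theorem 4.4.** In each setting below, there is an algorithm that, with probability at least $1-\delta$, returns $\hat\pi$ with $J(\pi^\star)-J(\hat\pi)\le\varepsilon+H\varepsilon_{\mathcal U}(\hat\pi)$. Its samples, oracle calls and arithmetic operations are polynomial in $H$, $|\mathcal A|$, $1/\varepsilon$, $\log(1/\delta)$ and the listed parameters.

(a) $\mathcal U$ is the linear class of Assumption A. The comparator belongs to a finite class $\Pi$ of deterministic policies, its state ratio lies in $\mathcal U$ and is at most $C_S$, and $\pi^\star\le C_A\mu$. We have oracles for cost-sensitive classification over $\Pi$ and for linear programming. The parameters are $m,C_S,C_A,\log|\Pi|,\log R$, and $B=10m^2C_SC_A$.

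(b) $\mathcal W$ is a finite class of $[0,C]$-valued functions containing the ratio of $\pi^\star$, and $\mathcal U$ is a finite class of $[0,\infty]$-valued functions. We have oracles for linear optimization over $\mathcal W$ and for minimizing weighted sums $\sum_i\alpha_i\mathbf 1\{b_i>v(x_i)\}$ over $v\in\mathcal U$. The parameters are $C,\log|\mathcal W|,\log|\mathcal U|$, and $B=C$.

Part (a) answers the computational question of [13] for discounted problems with known ratio features. The returned policy need not belong to $\Pi$. The proof is in Appendix E, and Appendix F examines the assumptions.

## 5 Conclusion

With a known behavior policy, linear realizability of density ratios suffices to compete with a covered comparator in polynomial time. It remains open whether a single-loop method can achieve this under single-policy coverage, and whether the extra factor $m$ in Theorem 4.3 can be removed.

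## A Useful Lemmas

**Lemma A.1.** Let $P_\pi$ be the state transition matrix of $\pi$. For all $V,\pi,\pi'$,

$$J(\pi)=(1-\gamma)\mathbb E_{\nu_0}[V]+\mathbb E_{d^\pi}[\Delta_V], \tag{4}$$

and the state occupancies satisfy

$$d^\pi-d^{\pi'}=\gamma(I-\gamma P_{\pi'}^\top)^{-1}(P_\pi-P_{\pi'})^\top d^\pi. \tag{5}$$

Hence $\|d^\pi-d^{\pi'}\|_1\le H\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.

*Proof.* The flow equation is $d^\pi=(1-\gamma)\nu_0+\gamma P_\pi^\top d^\pi$. Its inner product with $V$ gives (4). Subtracting the equation for $\pi'$ gives (5). The inverse in (5) has $\ell_1$ operator norm at most $H$. ∎

**Lemma A.2 (Shallow cut; cf. [17]).** For $g\ne0$, the set (3) lies in an ellipsoid $\operatorname{Cut}(\mathcal E,g)$ of volume at most $e^{-1/(24p)}\operatorname{vol}(\mathcal E)$, computable in $O(p^2)$ operations.

*Proof.* After an affine map, $\mathcal E$ is the unit ball and the constraint is $x_1\ge-\beta$, with $\beta=1/(2p)$. Put $\lambda=1/(p+2)$. Each point of the set satisfies $\|x\|^2+\lambda(x_1+\beta)(x_1-1)\le1$, that is,

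$$(1+\lambda)(x_1-t)^2+\sum_{j>1}x_j^2\le\kappa,\qquad t=\frac{\lambda(1-\beta)}{2(1+\lambda)},\quad \kappa=1+\lambda\beta+(1+\lambda)t^2 .$$

Since $\kappa\le1+\lambda\beta+\lambda^2/4$, the squared volume ratio is

$$\frac{\kappa^p}{1+\lambda}\le\exp\Big(\frac\lambda2+\frac{p\lambda^2}4-\lambda+\frac{\lambda^2}2\Big)=e^{-\lambda/4}\le e^{-1/(12p)}.$$

In the original coordinates, with $b=\Sigma g/\|g\|_\Sigma$, the new center is $x_0+tb$ and the new matrix is $\kappa\big(\Sigma-\frac{\lambda}{1+\lambda}bb^\top\big)$. ∎

**Lemma A.3 (Critical round).** Start from the ball of radius $R+1$ in $\mathbb R^p$ and apply $N(p,\varrho)$ cuts, where $0<\varrho\le1$. For each $\|x^\star\|\le R$, there is a *critical round* in which

(i) the current ellipsoid contains the ball of radius $\varrho$ around $x^\star$, and

(ii) some $x$ in that ball satisfies $g^\top(x-x_0)\le-\|g\|_\Sigma/(2p)$.

In this round, $g^\top(x^\star-x_0)\le\varrho\|g\|$.

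*Proof.* Suppose no round is critical. By induction, the small ball stays inside the ellipsoid and every $g$ is nonzero. Lemma A.2 then makes the final volume smaller than that of the small ball, a contradiction. The last claim follows from (ii) and $\|x-x^\star\|\le\varrho$. ∎

## B The analysis of Bias

*Proof of Theorem 2.2.* Let $V=H\mathbf 1_Y$. Since $1+\gamma H=H$, every transition satisfies

$$\Delta_V\in[-H,0]\ \text{ if }s\in Y,\qquad \Delta_V\in[0,H]\ \text{ if }s\notin Y. \tag{6}$$

Write $\pi=\pi_w$ and $\bar\Delta(s)=\mathbb E[\Delta_V\mid s,\ a\sim\pi]$. By (4),

$$\mathcal L(xw/u_w,V)-J(\pi)=\sum_s\big(d^\mu(s)x(s)-d^\pi(s)\big)\bar\Delta(s).$$

On $Y$ we have $v\le x\le B$, so the summand is at most $H(d^\pi-d^\mu v)_+$. Outside $Y$ we have $x\le\min(v,B)$, so it is at most $H(d^\mu\min(v,B)-d^\pi)_+$. Each bound is at most $H$ times that state's term in $e(v,\pi)$. For the last statement, take $x=u_w$. ∎

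Definition 2.1 also gives

$$\mathbb E_{d^\mu}[\min(v,B)]\le1+e(v,\pi). \tag{7}$$

For generalization, fix a function $w^\circ$ with values in $[0,C]$. Given $w\in\Omega$ and $\zeta,\zeta'\in\mathbb R^m$, put
$$c=\psi^\top\zeta,\quad v=\psi^\top\zeta',\quad q=\max(u_w,c),\quad G=\{0\le v\le5mq\}.$$
Consider pairs $(\omega,V)$ of two types:

$$\text{I: }\ \big(w^\circ,\ H\mathbf 1\{u_w>c\}\big),\qquad\text{II: }\ \big(wv\mathbf 1_G/q,\ H\mathbf 1_{G\cap\{u_w>c\}}\big).$$

In both types, $0\le\omega\le B$.

**Proposition B.1.** For a sufficiently large absolute constant $c_0$, with probability at least $1-\delta$, all such pairs with $\mathbb E_{d^\mu}[\omega]\le2$ satisfy
$$|\mathcal L^D(\omega,V)-\mathcal L(\omega,V)|\le\varepsilon_{data}.$$
No bound on the feature norms is needed.

*Proof.* We use two standard facts.

First, suppose a class of events induces at most $M_0$ patterns on any $2n$ points, and put $\lambda=\log(8M_0/\delta')/n$. With probability at least $1-\delta'$, each event has true and empirical probabilities $p,\hat p$ satisfying $p-\hat p\le2\sqrt{p\lambda}$ and $\hat p-p\le2\sqrt{\hat p\lambda}$ [22, Theorem 5.1]. Hence $|\hat p-p|\le2\sqrt{p\lambda}+4\lambda$. Apply this to the events $\{f>t\}$, for $f$ in a class of $[0,b]$-valued functions. Integrating over $t\in[0,b]$ and using Cauchy–Schwarz gives

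$$|\mathbb E_Df-\mathbb Ef|\le2\sqrt{b\lambda\,\mathbb Ef}+4b\lambda. \tag{8}$$

Second, $N$ polynomials of degree at most two in $p$ variables have at most $(16eN)^p$ sign patterns. This is Warren's bound; see [23].

We apply (8), with $\delta'=\delta/3$, to
$$\omega(\Delta_V+H)\in[0,2HB],\qquad H\omega\in[0,HB],\qquad (1-\gamma)V(s^0)\in[0,1].$$
Their means are at most $4H$, $2H$ and $1$. The Lagrangian is the mean of the first, minus the second, plus the third.

It remains to count patterns. Fix $2n$ tuples, which involve at most $6n$ states. At those states, the hyperplanes $\phi(s,a)^\top\theta\in\{\tau,C\}$ split $\mathbb R^k$ into $O(n|\mathcal A|)^k$ cells. Within a cell, the relevant values of $w$ and $u_w$ are affine in $\theta$. After multiplying through by $q>0$, each event $\{f>t\}$ at each tuple is determined by $O(1)$ signs of polynomials of degree at most two in $(\theta,\zeta,\zeta',t)$. Thus $\log M_0=O((k+m)\log(2n|\mathcal A|))$, which gives (2). ∎

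## C Missing Proofs in Section 3

*Proof of Theorem 3.1.* Let $\mathbb E_t$ condition on the first $t-1$ transitions.

**The critic has negative drift.** If $\psi(s)^\top z_t>0$, then $\Delta_t\le1+2\gamma H-2H=-1$. If $\psi(s)^\top z_t<0$, then $\Delta_t\ge2$. Therefore
$$\Delta_t\,\psi(s)^\top z_t\le-|\psi(s)^\top z_t|.$$
Also $|\Delta_t|\le4H$, $\mathbb E_t[\rho_t\mid s]=1$ and $\mathbb E_t\rho_t^2\le K$. Since $\|\psi\|\le1$, Assumption B(c) gives

$$\mathbb E_{d^\mu}|\psi^\top z|\ge\sigma\|z\|\quad\text{for all }z. \tag{9}$$

It follows that $\mathbb E_t\|z_{t+1}\|^2\le\|z_t\|^2-2\sigma\|z_t\|+16H^2K$. Summing over $t$,

$$\sum_{t=1}^T\mathbb E\|z_t\|\le\frac{8H^2KT}{\sigma},\qquad \mathbb E\|z_{T+1}\|\le4H\sqrt{KT}. \tag{10}$$

**The actor has low regret and moves slowly.** We have $|y_{t,j}|\le\bar y:=4HCK$ and $\langle p_t,y_t\rangle=(w_t-\rho_tu_{w_t})\Delta_t=0$. Write $w^\star=\sum_jp_j^\star f_j$. The standard exponential-weights bound gives

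$$\sum_{t=1}^T\langle p^\star,y_t\rangle\le\frac{\log k}{\eta}+\frac{\eta\bar y^2T}{2}. \tag{11}$$

Each unnormalized weight changes by a factor in $[e^{-\eta\bar y},e^{\eta\bar y}]$. Thus $\pi_{t+1}\ge e^{-2\eta\bar y}\pi_t$ pointwise, and $\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|_1\le4\eta\bar y$.

Put $\xi_t=\zeta_{w^\star}-\zeta_{w_t}$. By (9) and Lemma A.1,

$$\|\xi_t\|\le2/\sigma,\qquad\|\xi_{t+1}-\xi_t\|\le4\eta\bar yH/\sigma. \tag{12}$$

**Combining the two.** The policies $\pi_{w^\star}$ and $\pi^\star$ agree wherever $d^{\pi^\star}(s)>0$, so they have the same occupancy. Hence $u_{w^\star}=\psi^\top\zeta_{w^\star}$ on the support of $d^\mu$. Applying (4) to $\pi^\star$ and $\pi_t$ with critic $V_t$,

$$J(\pi^\star)-J(\pi_t)=\mathbb E_t\big[(w^\star-\rho_t\psi^\top\zeta_{w_t})\Delta_t\big]=\mathbb E_t\big[\langle p^\star,y_t\rangle+\xi_t^\top(z_{t+1}-z_t)\big].$$

Summation by parts gives

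$$\sum_{t=1}^T\xi_t^\top(z_{t+1}-z_t)=\xi_T^\top z_{T+1}-\sum_{t=2}^T(\xi_t-\xi_{t-1})^\top z_t .$$

By (10) and (12), the expectation of this sum is at most $8H\sqrt{KT}/\sigma+32\eta\bar yH^3KT/\sigma^2$. Add (11) and divide by $T$. The result is
$$\frac{\log k}{\eta T}+\eta\Gamma+\frac{8H}\sigma\sqrt{\frac KT},$$
and the choice of $\eta$ finishes the proof. ∎

## D Missing details for Algorithms 2 and 3

Let $w^\circ=\phi^\top\theta^\circ\in\mathcal W$ attain $\varepsilon_{\mathcal W}(\pi^\star)$. Then $\mathbb E_{d^\mu}[w^\circ]\le2$. We work on the event of Proposition B.1.

*Proof of Theorem 4.2.* Fix $w\in\Omega$ and any $v=\psi^\top\zeta^\star\in\mathcal U$ with $e(v,\pi_w)\le1$. One such function is $v=0$. Apply Lemma A.3 to $\zeta^\star$ with $\varrho=\tau^2/C$, and consider the critical round. Note that $\varrho\le\tau\le u_w\le q$.

**The critical round records a critic.** Suppose instead that it uses Step 2 at a state $s$. Since $v(s)\ge0$, every $\tilde\zeta$ within distance $\varrho$ of $\zeta^\star$ satisfies

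$$\psi(s)^\top(\tilde\zeta-\zeta)\ge-\varrho-c(s)\ge-2q(s)>-\|\psi(s)\|_\Sigma/(2m).$$

This contradicts (ii). So the round records $V=H\mathbf 1\{u_w>c\}$. Because Step 2 did not apply and $\zeta^\star\in\mathcal E$,

$$0\le v(s)\le c(s)+\|\psi(s)\|_\Sigma\le5m\,q(s)\qquad\text{for all }s\in X. \tag{13}$$

**Replacing the claimed ratio by $v$.** Where $u_w\le c$, we have $c/q=1$. Where $u_w>c$, we have $c/q<1$, and $\Delta_V\le0$ by (6). Comparing tuple by tuple gives the first inequality below:

$$\mathcal L^D(w,V)\le\mathcal L^D(wc/q,V)=\mathcal L^D(wv/q,V)+g^\top(\zeta^\star-\zeta)\le\mathcal L^D(wv/q,V)+H\tau .$$

The equality is the definition of $g$. The last step uses Lemma A.3 and $\|g\|\le CH/\tau$.

**Passing to the population.** Define
$$G=\{0\le v\le5mq\},\qquad Y=G\cap\{u_w>c\},\qquad x=u_wv\mathbf 1_G/q.$$
Then $x=v$ on $Y$, and $0\le x\le\min(v,B)$ everywhere. The pair $(xw/u_w,H\mathbf 1_Y)$ is of type II, and its weight has mean at most two by (7). By (13), it agrees with $(wv/q,V)$ on the dataset. Proposition B.1 and Theorem 2.2 therefore give

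$$\mathcal L^D(w,V)\le J(\pi_w)+H\,e(v,\pi_w)+\varepsilon_{data}+H\tau .$$

The returned critic has no larger empirical value, and it does not depend on $v$. Take the infimum over $v$. ∎

*Proof of Theorem 4.3.* Apply Lemma A.3 to $\theta^\circ$ with $\varrho=\tau$. Every $\tilde\theta$ within distance $\tau$ of $\theta^\circ$ satisfies $-\tau\le\phi^\top\tilde\theta\le C+\tau$. If Step 1 sets $g$, then $g^\top(\tilde\theta-\theta)>0$ for all such $\tilde\theta$, so that round is not critical.

The critical round therefore records a pair $(w,V)$. In this round $\|g\|\le H$, and $|\phi^\top\theta-w|\le2\tau$ on the sampled state-action pairs. Hence

$$\mathcal L^D(w^\circ,V)=\mathcal L^D(\phi^\top\theta,V)+g^\top(\theta^\circ-\theta)\le\mathcal L^D(w,V)+3H\tau .$$

The pair $(w^\circ,V)$ is of type I. By Proposition B.1, (4) and $|\Delta_V|\le H$,

$$\mathcal L^D(w^\circ,V)\ge J(\pi^\star)-H\varepsilon_{\mathcal W}(\pi^\star)-\varepsilon_{data}.$$

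Let $(\hat w,\hat V)$ be the selected pair. The selection rule and Theorem 4.2 give

$$\mathcal L^D(w,V)\le\mathcal L^D(\hat w,\hat V)\le J(\hat\pi)+H\varepsilon_{\mathcal U}(\hat\pi)+\varepsilon_{data}+H\tau .$$

Combine the three displays and use $H\tau\le\varepsilon_{data}$.

For the running time, Algorithm 3 has $O(m^2\log(nRC))$ rounds, each costing $O(nm^2)$. Algorithm 2 has $O(k^2\log(nR))$ rounds. Each makes at most one critic call and uses $O(nk|\mathcal A|+k^2)$ further operations, including the evaluation of $u_w$ on $X$. ∎

## E Oracles for General Classes

We replace the outer ellipsoid by a perceptron with greedy projections, in the spirit of [24]. Identify a function with its values on the $n$ sampled state-action pairs, and put $\langle x,y\rangle=\frac1n\sum_ix_iy_i$. Let $\mathcal F$ be a finite class with $|f|\le C$ on those pairs. Set $\alpha=\varepsilon/(4H)$ and $M=\lceil16C^2/\alpha^2\rceil$.

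> **Algorithm 4: Policy search by linear optimization**
>
> Start from $x=0$ and repeat $M$ times:
>
> 1. Pick any $f_1\in\mathcal F$. For $j=1,2,\dots$, let $\bar f$ be the average of $f_1,\dots,f_j$.
>    - If $\|x-\bar f\|\le\alpha$, record $w=\operatorname{clip}(\bar f)$ and $V=\operatorname{Critic}(w)$, set $g=\Delta_V/H$, and go to Step 2.
>    - Otherwise set $g=(\bar f-x)/\|\bar f-x\|$ and choose $f_{j+1}\in\arg\min_{f\in\mathcal F}\langle g,f\rangle$. If $\langle g,f_{j+1}-x\rangle\ge\alpha/2$, go to Step 2.
> 2. Replace $x$ by $x+\alpha g/2$, truncated to $[0,C]^n$.
>
> **Output:** as in Algorithm 2.

**Proposition E.1.** Step 1 ends with $j\le M$. For every $[0,C]$-valued $w^\circ\in\operatorname{conv}\mathcal F$, some recorded pair satisfies
$$\mathcal L^D(w^\circ,V)\le\mathcal L^D(w,V)+H(2\alpha+\tau).$$

*Proof.* Put $h_j=j(x-\bar f)$, so that $h_{j+1}=h_j+x-f_{j+1}$. If Step 1 continues, then $\langle h_j,x-f_{j+1}\rangle<\alpha\|h_j\|/2$. Hence
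$$\|h_{j+1}\|^2\le(\|h_j\|+\alpha/2)^2+4C^2.$$
Induction gives $\|h_j\|\le j\alpha/2+2C\sqrt j$. At $j=M$, this implies $\|x-\bar f\|\le\alpha$.

We always have $\|g\|\le1$. A round with $\langle g,w^\circ-x\rangle\ge\alpha/2$ therefore decreases $\|x-w^\circ\|^2$ by at least $\alpha^2/4$. Every round that records nothing is of this kind. The squared distance starts at no more than $C^2$, so some recording round has $\langle g,w^\circ-x\rangle<\alpha/2$. In that round $\|x-w\|\le\alpha+\tau$, and
$$\mathcal L^D(w^\circ,V)-\mathcal L^D(w,V)=H\langle g,w^\circ-w\rangle\le H(2\alpha+\tau).\qquad∎$$

*Proof of Theorem 4.4.* Take $w^\circ$ to be the ratio of $\pi^\star$. In each case we specify $\mathcal F$, a critic oracle, and a value of $\Lambda$ in (2). The proof of Theorem 4.3, with Proposition E.1 replacing its first display, then gives
$$J(\pi^\star)-J(\hat\pi)\le\varepsilon/2+4\varepsilon_{data}+H\varepsilon_{\mathcal U}(\hat\pi).$$
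A polynomial sample size makes $4\varepsilon_{data}\le\varepsilon/2$.

(a) Let $Z=\{\zeta:\|\zeta\|_\infty\le R,\ |\psi(s_i)^\top\zeta|\le C_S\text{ for all }i\}$. This full-dimensional polytope contains the comparator's coefficient vector. Polynomially many linear programs in $m$ find $b_1,\dots,b_m\in Z$ such that every point of $Z$ is a combination of them with coefficients in $[-2,2]$ [25]. Set $C=2mC_SC_A$ and

$$\mathcal F=\big\{\pm2m\,\psi(s)^\top b_j\ \pi(a|s)\min(1/\mu(a|s),C_A):\ j\le m,\ \pi\in\Pi\big\}.$$

Then $w^\circ\in\operatorname{conv}\mathcal F$. Linear optimization over $\mathcal F$ takes $2m$ classification calls. Use Algorithm 3 as the critic.

Although $\mathcal F$ depends on the data, each average $\bar f$ is linear in $Mm$ features determined by an $M$-tuple of policies. Apply Proposition B.1 to each such feature map and take a union bound. This gives
$$\Lambda=(M+1)m\log(2n|\mathcal A|)+M\log|\Pi|+\log(1/\delta).$$
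The proof of Theorem 4.2 applies unchanged.

(b) Take $\mathcal F=\mathcal W$. Let $\operatorname{Critic}(w)$ minimize $\mathcal L^D(w,V)$ over $V=H\mathbf 1\{u_w>v\}$ with $v\in\mathcal U$. This takes one oracle call, because $\mathcal L^D$ is affine in $V$.

For a given $v$, put $x=\min(u_w,v)$. By (6), $\mathcal L^D(w,V)\le\mathcal L^D(xw/u_w,V)$. Theorem 2.2 and (7) apply to the latter pair with $B=C$. There are at most $(|\mathcal W|+1)^M|\mathcal U|$ choices of $(w,v)$, and the level sets of one function induce at most $2n+1$ patterns on $2n$ points. Thus (8) controls these pairs, and the pairs $(w^\circ,V)$, with
$$\Lambda=M\log(|\mathcal W|+1)+\log(n|\mathcal U|/\delta).$$
This yields the guarantee of Definition 4.1 for all candidates. ∎

## F Practicality of the Assumptions

Linear state ratios need not come from a low-rank MDP. It suffices that the *effect of the actions* has low rank.

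**Proposition F.1.** Suppose $d^\mu(s)>0$ everywhere, and all differences $P(\cdot|s,a)-P(\cdot|s,a')$ lie in one subspace of dimension $\ell$. Then the state ratios of all policies lie in a space of dimension at most $\ell+1$.

*Proof.* Fix $\pi'$ in (5). The vector $(P_\pi-P_{\pi'})^\top d^\pi$ lies in the given subspace. So $d^\pi$ lies in the span of $d^{\pi'}$ and a fixed linear image of that subspace. Divide by $d^\mu(s)$. ∎

The rewards and the action-independent part of the dynamics are unrestricted. Our algorithms do need to be given features for this space.

The next example shows that linear critics on the same features cannot replace threshold critics.

**Proposition F.2.** There are two six-state MDPs with common features and a common data distribution, both satisfying Assumption B with an optimal $\pi^\star$, such that:

1. the LSTD matrix $\mathbb E_{s\sim d^\mu,a\sim\pi}[\psi(s)(\psi(s)-\gamma\psi(s'))^\top]$ is singular for every $\pi$;
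2. $\mathcal L(w,V)$ is the same in both MDPs for every $w$ and every $V$ linear in $\psi$;
3. every policy is at least $1/32$-suboptimal in one of them.

*Proof.* Take $\gamma=1/2$, two actions and a uniform $\mu$. The states $o,x_+,x_-,y_+,y_-,\bot$ have data probabilities $(15,16,16,1,1,15)/64$, and $o$ is the initial state. Under either action, $x_\pm\to y_\pm\to\bot$, and $\bot$ is absorbing. State $x_+$ pays $1$.

At $o$, action $0$ pays $1/8$ and leads to $\bot$. In the MDP indexed by $\iota\in\{-1,1\}$, action $1$ leads to $x_\pm$ with probability $(1\pm\iota)/4$ and to $y_\pm$ with probability $1/4\mp\iota/16$. All other rewards are zero.

Let $h(x_\pm)=\pm1$, $h(y_\pm)=\pm4$, and $h=0$ elsewhere. Let $\psi=\frac15(\mathbf 1_o,\mathbf 1_{\{x_\pm\}},\mathbf 1_{\{y_\pm\}},\mathbf 1_\bot,h)$. These features are linearly independent.

With $b=\pi(1|o)$, the state ratios are $b(1\pm\iota)/4$ at $x_\pm$ and $b(6\pm\iota)$ at $y_\pm$. They are linear in $\psi$, with coefficient $b\iota/4$ on $h$. Taking $f_1,f_2$ to be the ratios of optimal policies in the two MDPs gives Assumption B.

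For claim 1, $\mathbb E[h(s)(\psi(s)-\gamma\psi(s'))]=0$. The indicator coordinates vanish by symmetry, and the last coordinate is proportional to $32(1-2)+2\cdot16=0$.

For claim 2, $\mathbb E[h(s')\mid o,1]=\iota/2-\iota/2=0$. Hence $\mathbb E[\psi(s')\mid s,a]$ never depends on $\iota$.

For claim 3, $J(\pi)=(1+b\iota)/16$. The two suboptimalities are $(1-b)/16$ and $b/16$. ∎

Finally, realizability of the comparator's ratio is not enough on its own. The construction uses the hidden-subset idea of [10].

**Proposition F.3.** For every even $N$, there is a family of MDPs with $2N+2$ states, and two fixed $[0,4]$-valued functions, one of which is the ratio of an optimal policy in each MDP. Every algorithm using $n\le\sqrt N/2$ tuples has expected suboptimality at least $1/32$ on some member of the family.

*Proof.* Take $\gamma=1/2$, two actions and a uniform $\mu$. The data distribution puts mass $1/4$ on each of an initial state $o$, an absorbing state $\bot$, and two blocks $S_0,S_1$ of size $N$. It is uniform within each block. All block states lead to $\bot$. A uniformly random half of each block pays $1$, and all other rewards are zero.

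In an MDP of type $j\in\{0,1\}$, action $j$ at $o$ leads uniformly into $S_j$. The other action leads uniformly into the zero-reward half of $S_{1-j}$. Their returns are $1/8$ and $0$. The optimal policy that acts uniformly outside $o$ has a ratio that is at most $4$ and depends only on $j$.

Each tuple contains at most one block state. Generate the data by first drawing the blocks and reward labels of these states, and then their identities. The observed part of the first stage has the same law for both types. Given the first stage, an identity repeats with probability at most $n^2/N$. Without a repeat, and averaging over the hidden halves, the identities are uniformly random distinct members of their blocks.

The two averaged data laws are therefore within total variation $2n^2/N\le1/2$. The expected suboptimality, averaged over the family, is at least $\frac18\cdot\frac12\cdot\frac12=\frac1{32}$. ∎
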